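\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Ber}{Ber}

\title{\bfseries Least favorable distributions under information constraints:\\ a sharp $\log^2 n$ law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A least favorable distribution (LFD) pair reduces a composite testing problem to a simple one. Saha and Ramdas showed that this reduction survives several specific constraints on e-variables, and asked which constraints allow it. We study all constraints that are closed under sample-wise pre-processing and post-processing with shared randomness. Suppose that a test of $n$ i.i.d.\ observations obeys such a constraint and separates the LFD pair with advantage $\Delta$. We show that some test obeying the same constraint separates the composite hypotheses with advantage at least $c\Delta^2/\log^2 n$, where $c>0$ is absolute. The new test calls the old one once, and reads only one threshold bit of each observation's likelihood ratio. The factor $\log^2 n$ is optimal. For the growth rate of e-variables bounded by a constant, the corresponding sharp factor is $\log^4 n$. For one-pass constraints that allow state-dependent pre-processing, there is no loss at all.
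\end{abstract}

\section{Introduction}

An e-variable for a null hypothesis $\cP_0$ is a nonnegative statistic $E$ with $\E_P[E]\le1$ for every $P\in\cP_0$. Its worst-case growth rate against an alternative $\cP_1$ is $\inf_{P\in\cP_1}\E_P[\log E]$, and the GROW criterion of \citet{grunwald} maximizes this quantity. If the hypotheses have a least favorable distribution (LFD) pair, the likelihood ratio of that pair is optimal \citep{sahahuber}.

\citet{saha} examined what is left of this fact when the e-variable is constrained. For binary locally private outputs, two-level quantization, boundedness and convex integral constraints, their solutions are transformations of the same likelihood ratio. They call this the \emph{optimize-then-constrain} principle, and they ask for which constraints and hypotheses it holds. We take up the question about constraints:
\begin{quote}
\emph{If an LFD pair can be distinguished under a constraint, how well can the composite hypotheses be distinguished under that same constraint?}
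\end{quote}
We have in mind restrictions such as the following.
\begin{enumerate}
\item \textbf{Privacy.} The procedure is differentially private in the local, shuffle or central model, with any pattern of interaction.
\item \textbf{Communication.} The observations are held by different parties, who exchange limited or noisy messages over a given network.
\item \textbf{Memory.} The observations are read in one or several passes by a machine with few states and free access to a random seed.
\item \textbf{A fixed interface.} The data can be used only by submitting $n$ records to a given device, such as a secure aggregator, and reading its answer.
\end{enumerate}
The usual argument finds the optimal procedure for the LFD pair and checks that it is monotone in the likelihood ratio. In this generality the optimal procedure is unknown and need not be monotone. We show that the reduction to the LFD pair nevertheless holds up to a factor of order $\log^2n$ in the testing advantage, and that this order is exact.

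\subsection{Background and related work}

Let $\cP_0,\cP_1$ be sets of distributions on a measurable space $\mathcal X$. We use the definition of \citet{huber} in its stochastic ordering form.

\begin{definition}
A pair $(P_0^*,P_1^*)\in\cP_0\times\cP_1$ is an \emph{LFD pair} if some version $L:\mathcal X\to[0,\infty]$ of $dP_1^*/dP_0^*$ satisfies
\begin{equation}\label{eq:lfd}
P_0(L>t)\le P_0^*(L>t),\qquad P_1(L>t)\ge P_1^*(L>t)
\end{equation}
for all $t\ge0$, $P_0\in\cP_0$ and $P_1\in\cP_1$.
\end{definition}

Such pairs exist for separated one-sided hypotheses in monotone likelihood ratio families, for contamination and total variation neighborhoods, and for classes defined by 2-alternating capacities \citep{huberstrassen}. We assume throughout that an LFD pair exists.

The work closest to ours is \citet{saha}. Their general lifting theorem assumes that the constrained optimizer for the pair is a nondecreasing function of $L$. Earlier, \citet{veeravalli} proved that the pair stays least favorable for parallel networks of quantizers. \citet{ho} did so for tandem and tree networks, and noted that their results do not cover graphs with loops. \citet{pensia} used LFDs to show that quantizing each observation raises the sample complexity of robust testing by at most a logarithmic factor. These results all rely on the structure of likelihood ratio quantizers.

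For privacy, the sharpest recent results concern simple hypotheses. \citet{ghazi} determine the optimal pure locally private mechanism on a finite alphabet. \citet{jacobsen} determine the optimal growth rate under pure central privacy, and propose composite hypotheses as a next step. We know of no earlier reduction from composite to simple hypotheses that treats the constrained procedure as a black box.

\subsection{Our contribution}

We call a class of procedures an \emph{information constraint} if it is closed under sample-wise pre-processing and post-processing with a shared seed. The \emph{advantage} of a test is its power minus its type-I error.

\begin{enumerate}
\item \textbf{A reduction for every information constraint.} For $n$ i.i.d.\ observations, advantage $\Delta$ at the LFD pair yields worst-case advantage $c\Delta^2/\log^2n$ under the same constraint (Theorem~\ref{thm:main}). The constant does not depend on the constraint, the hypotheses or the sample space. Corollary~\ref{cor:growth} gives the version for bounded e-variables.
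\item \textbf{Sharpness in $n$.} There is an information constraint under which the pair can be separated with advantage $0.99$, while no test has worst-case advantage above $C/\log^2n$. The dependence on $n$ is also sharp for e-variables (Theorem~\ref{thm:sharp}).
\item \textbf{No loss for one-pass constraints.} If observations are read once and may be pre-processed using the current state, the constrained GROW value equals the constrained value of the pair, for every $n$ (Corollary~\ref{cor:onepass}). This covers local privacy with arbitrary outputs, and needs no assumption on the form of an optimizer.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:def} defines information constraints. Section~\ref{sec:onepass} treats one-pass constraints, and Section~\ref{sec:general} contains the main theorem and its converse. Section~\ref{sec:disc} discusses the assumptions and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

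\section{Information constraints}\label{sec:def}

A \emph{procedure} $M$ is a randomized function of $X_1,\dots,X_n$, that is, a Markov kernel on $\mathcal X^n$. We write $\E_P$ for expectation when the $X_i$ are i.i.d.\ with law $P$. A \emph{test} is a procedure with output $Y\in\{0,1\}$. Its advantage at the pair and its worst-case advantage are
\[
\Delta(Y)=\E_{P_1^*}[Y]-\E_{P_0^*}[Y],\qquad
\adv(Y)=\inf_{P\in\cP_1}\E_P[Y]-\sup_{P\in\cP_0}\E_P[Y].
\]
Clearly $\adv(Y)\le\Delta(Y)$.

\begin{definition}
A \emph{wrapper} of $M$ is a procedure of the form
\[
\psi\bigl(Z,\;M(\rho_1(Z,X_1),\dots,\rho_n(Z,X_n))\bigr),
\]
where $\rho_1,\dots,\rho_n,\psi$ are measurable, and the seed $Z$ is independent of the data and of the randomness of $M$. An \emph{information constraint} is a class $\cC$ of procedures that contains all wrappers of its members.
\end{definition}

A wrapper runs $M$ once and moves no information between observations. For a fixed seed, it maps neighboring data sets to neighboring or equal data sets and adds no messages. The four types of restriction in the introduction are therefore information constraints, provided shared randomness is available.

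\section{One-pass constraints}\label{sec:onepass}

A \emph{one-pass procedure} starts from a state $W_0$ that is independent of the data, draws $W_i\sim M_i(\cdot\mid W_{i-1},X_i)$ for $i=1,\dots,n$, and outputs a function of $W_n$. A \emph{re-encoding} keeps the kernels $M_i$, but replaces the input $X_i$ by a random point of $\mathcal X$ whose law depends only on $i$, the current state and $L(X_i)$.

Re-encoding preserves bounds on the number of states or the length of messages, and it preserves the use of a prescribed noisy channel. It also preserves sequentially interactive local privacy in the pure, approximate, R\'enyi or Gaussian sense; there the state is the public transcript.

\begin{theorem}\label{thm:onepass}
Let $f,g$ be bounded measurable functions of the final state of a one-pass procedure, and let $\eta>0$. There is a re-encoding whose final state $\widetilde W_n$ satisfies
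\[
\sup_{P\in\cP_0}\E_P[f(\widetilde W_n)]\le \E_{P_0^*}[f(W_n)]+\eta,\qquad
\inf_{P\in\cP_1}\E_P[g(\widetilde W_n)]\ge \E_{P_1^*}[g(W_n)]-\eta .
\]
The bounds also hold for dependent data, if the conditional law of each $X_i$ given the past lies in $\cP_0$ or in $\cP_1$, respectively.
\end{theorem}

Taking $f=g$ to be the rejection indicator transfers both error probabilities from the pair to the composite hypotheses. Taking $f=E$ and $g=\log E$ leads to the following statement. Here $\mathcal E_{\cC}(\cP)$ is the set of procedures in $\cC$ whose output is an e-variable for $\cP$.

\begin{corollary}\label{cor:onepass}
Let $\cC$ be a class of one-pass procedures that is closed under re-encoding and under applying a function to the output. Then, for every $n$,
\[
\sup_{E\in\mathcal E_{\cC}(\cP_0)}\ \inf_{P\in\cP_1}\E_P[\log E]
=\sup_{E\in\mathcal E_{\cC}(\{P_0^*\})}\E_{P_1^*}[\log E].
\]
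The left side is approached by procedures that use each $X_i$ only through $L(X_i)$.
\end{corollary}

\section{General information constraints}\label{sec:general}

We now allow the procedure to combine its inputs in any way. The wrappers we need are very simple. A \emph{one-bit wrapper} of a test fixes a set $S$ of the form $\{L>t\}$ or $\{L\ge t\}$ and proceeds as follows.
\begin{enumerate}
\item The seed selects a sign and two distributions $Q_0,Q_1$ on $\mathcal X$.
\item Each $X_i$ is replaced by an independent draw from $Q_1$ if $X_i\in S$, and from $Q_0$ otherwise.
\item The test is run on the new data, and its answer is reversed if the sign is negative.
\end{enumerate}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\cP_0,\cP_1$ have an LFD pair, let $n\ge2$, and let $Y$ be any test of $n$ i.i.d.\ observations with $\Delta=\Delta(Y)>0$. Then some one-bit wrapper $Y'$ of $Y$ satisfies
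\[
\adv(Y')\ \ge\ \frac{c\,\Delta^2}{\log^2 n}.
\]
In particular, $Y'$ obeys every information constraint that $Y$ obeys.
\end{theorem}

\begin{corollary}\label{cor:growth}
Let $\cC$ be an information constraint and $n\ge2$. Suppose that some $E\in\mathcal E_{\cC}(\{P_0^*\})$ is bounded by $\bar e$ and has $\E_{P_1^*}[\log E]\ge\gamma>0$. Then there is a two-valued $E'\in\mathcal E_{\cC}(\cP_0)$, which uses each $X_i$ only through $L(X_i)$, such that
\[
\inf_{P\in\cP_1}\E_P[\log E']\ \ge\ \frac{c\,(\gamma/\bar e)^4}{\log^4n}
\]
for an absolute constant $c>0$.
\end{corollary}

Multiplying copies of $E'$ over successive batches of size $n$ gives an anytime-valid test of $\cP_0$ in which every batch obeys the constraint.

The two logarithms in Theorem~\ref{thm:main} have different sources. The response of the test to its input law may be spread over $\log n$ scales. The unknown probability $P(S)$ may also lie at any of $\log n$ scales of distance from its least favorable value. For each distance, a maximum principle produces a wrapper that gains at that distance and loses at no other. The likelihood ratio has $\log n$ scales of its own, but many of these can be handled at once, so they do not cost a third logarithm.

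Both logarithms are needed, already for coin flips.

\begin{theorem}\label{thm:sharp}
Let $\cP_0=\{\Ber(x):x\le\frac12-n^{-1/4}\}$ and $\cP_1=\{\Ber(x):x\ge\frac12+n^{-1/4}\}$, with the two boundary laws as the LFD pair. There is an absolute constant $C$ such that the following hold for all large $n$.
\begin{itemize}
\item[(i)] Some information constraint contains a test with $\Delta\ge0.99$, while all its tests have $\adv\le C/\log^2n$.
\item[(ii)] Some information constraint contains an e-variable for $P_0^*$ that is bounded by $2$ and has growth rate at least $1/20$ under $P_1^*$, while all its e-variables for $\cP_0$ have worst-case growth rate at most $C/\log^4n$.
\end{itemize}
\end{theorem}

\section{Discussion}\label{sec:disc}

\paragraph{Closure under pre-processing.}
Some assumption of this kind is necessary. Let $n=1$, $\cP_0=\{\delta_0\}$ and $\cP_1=\{\delta_1,\delta_2\}$. Then $(\delta_0,\delta_1)$ is an LFD pair, with $L(0)=0$ and $L(1)=L(2)=\infty$. Procedures that may only see whether $X=1$ separate the pair perfectly, yet none has positive worst-case advantage. Moment constraints depend on the law of the data and are not closed under pre-processing, so our theorems do not cover them.

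\paragraph{Limits of the main theorem.}
Theorem~\ref{thm:main} uses i.i.d.\ data and shared randomness. It is sharp in $n$ for fixed $\Delta$, and we do not claim that the power of $\Delta$ is optimal. The wrapper is built from the power function of the given test, and we make no claim about the cost of computing it. The constraints in Theorem~\ref{thm:sharp} are fixed interfaces. For a particular model, such as shuffle privacy, the true loss may be smaller.

\section{Conclusion}\label{sec:conc}

For i.i.d.\ data, an LFD pair governs the composite problem under every information constraint. The optimize-then-constrain principle is exact for one-pass constraints closed under re-encoding. In general it can fail by an unbounded factor, but for tests with constant advantage at the pair the worst such factor is of order exactly $\log^2n$.

\appendix

\section{Omitted proofs}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

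\subsection{Omitted proofs from Section 3}

\begin{proof}[Proof of Theorem~\ref{thm:onepass}]
By rescaling, assume that $f$ and $g$ take values in $[0,1]$.

\textbf{Step 1: Ranks.}
Let $R=(P_0^*+P_1^*)/2$, and let $G$ be the distribution function of $L$ under $R$. With $V$ an independent uniform variable, put
\[
U=G(L-)+V\,(G(L)-G(L-)).
\]
Under $R$, the variable $U$ is uniform and $L$ is a.s.\ a nondecreasing function of $U$. Hence $dP_j^*/dR=w_j(U)$, where $w_0$ is nonincreasing, $w_1$ is nondecreasing, and both lie in $[0,2]$. If $\psi$ is bounded and nondecreasing, then averaging $\psi(U)$ over $V$ gives a nondecreasing function of $L$. So \eqref{eq:lfd} gives
\begin{equation}\label{eq:rank}
\E_P[\psi(U)]\le\int_0^1\psi w_0\quad(P\in\cP_0),\qquad
\E_P[\psi(U)]\ge\int_0^1\psi w_1\quad(P\in\cP_1).
\end{equation}

\textbf{Step 2: One observation.}
Let $a,b:\mathcal X\to[0,1]$ be measurable, with quantile functions $a^\uparrow,b^\uparrow$ under $R$. The Hardy--Littlewood rearrangement inequality gives
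\[
\int_0^1 a^\uparrow w_0\le\E_{P_0^*}[a],\qquad \int_0^1 b^\uparrow w_1\ge\E_{P_1^*}[b].
\]
Draw $N$ independent points from $R$, and let $a_{(k)}$ and $b_{(k)}$ be the order statistics of $a$ and of $b$ at these points. Put $k=\max(1,\lceil NU\rceil)$. At least $k$ of the points have $a\le a_{(k)}$, and at least $N-k+1$ have $b\ge b_{(k)}$. Some point has both properties; let $\widetilde X$ be the first one. Then $a(\widetilde X)\le\hat a(U)$ and $b(\widetilde X)\ge\hat b(U)$, where $\hat a,\hat b$ are the empirical quantile functions.

The $L^1$ distance between two quantile functions equals that between the distribution functions. Thus $\E\int|\hat a-a^\uparrow|\le1/(2\sqrt N)$, and likewise for $b$. Applying \eqref{eq:rank} conditionally on the $N$ points, we obtain
\begin{equation}\label{eq:onestep}
\sup_{P\in\cP_0}\E_P[a(\widetilde X)]\le\E_{P_0^*}[a]+N^{-1/2},\qquad
\inf_{P\in\cP_1}\E_P[b(\widetilde X)]\ge\E_{P_1^*}[b]-N^{-1/2}.
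\end{equation}

\textbf{Step 3: All observations.}
Set $f_n=f$ and $g_n=g$. Going backwards, let $a_i(w,x)$ and $b_i(w,x)$ be the integrals of $f_i$ and $g_i$ against $M_i(\cdot\mid w,x)$, and set
\[
f_{i-1}(w)=\E_{P_0^*}[a_i(w,X)],\qquad g_{i-1}(w)=\E_{P_1^*}[b_i(w,X)].
\]
At time $i$ in state $w$, apply Step 2 to $a_i(w,\cdot)$ and $b_i(w,\cdot)$ with fresh randomness. This rule is jointly measurable. By \eqref{eq:onestep}, the mean of $f_i(\widetilde W_i)$ increases by at most $N^{-1/2}$ per step under the null. The mean of $g_i(\widetilde W_i)$ decreases by at most the same amount under the alternative. The initial means are $\E_{P_0^*}[f(W_n)]$ and $\E_{P_1^*}[g(W_n)]$, so it suffices to take $N\ge(n/\eta)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onepass}]
The left side is at most the right side because $P_j^*\in\cP_j$. Conversely, take $E\in\mathcal E_{\cC}(\{P_0^*\})$ with $\E_{P_1^*}[\log E]>-\infty$, and put $E_\delta=\delta+(1-\delta)\min(E,1/\delta)$ for $0<\delta<1$. This is an e-variable for $P_0^*$, and $\log E_\delta\ge(1-\delta)\log\min(E,1/\delta)$. Apply Theorem~\ref{thm:onepass} with $f=E_\delta$ and $g=\log E_\delta$, and divide the output by $1+\eta$. The result lies in $\mathcal E_{\cC}(\cP_0)$ and has worst-case growth rate at least $\E_{P_1^*}[\log E_\delta]-2\eta$. Let $\eta\to0$, and then let $\delta\to0$ using monotone convergence.
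\end{proof}

\subsection{Omitted proofs from Section 4}

We begin with a lemma about functions of one variable. Let $f$ be a continuous function from an interval to $[0,1]$, and let $\Phi$ be a primitive of $f$. For a compact subinterval $I$, define
\[
\dev(I)=\frac1{|I|}\sup_I|\Phi-\ell_I|,
\]
where the \emph{chord} $\ell_I$ is the affine function that agrees with $\Phi$ at the endpoints of $I$. Then $\dev(I)\le1$, and $\dev$ is unchanged by affine changes of the variable of $f$. Averages of $f$ are slopes of chords, so
\begin{equation}\label{eq:avg}
|\avg_{I'}f-\avg_If|\le8\dev(I)\qquad\text{if } I'\subset I,\ |I'|\ge|I|/4.
\end{equation}
A function $g$ on an interval $J$ is an \emph{$f$-combination of weight $w$} if
\[
g(t)=\text{const}+\int f(Tt)\,d\Lambda(T),
\]
where $\Lambda$ is a signed measure of total variation at most $w$ on the affine maps $T$ from $J$ into the domain of $f$.

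\begin{lemma}\label{lem:sign}
Let $A,A'\ge1$, let $f:[-A,A']\to[0,1]$ be continuous, and put $e=\dev([0,1])$. For every $\lambda>0$ there is an $f$-combination $g$ of weight $1$ on $[-A/\lambda,A'/\lambda]$ such that, on this interval,
\[
t\,g(t)\ge0\ \text{ for all } t,\qquad |g(t)|\ge c\min(e,\lambda e^{3/2})\ \text{ for } 1\le|t|\le2.
\]
\end{lemma}

The proof looks for a point where a filtered version of $\Phi$ lies below its tangent. Contact points are used in a similar way for nonlocal equations \citep{caffarelli,constantin}. The quantity maximized in Case 1 below is modeled on Sonin's function from the theory of second-order differential equations.

\begin{proof}
Assume $e>0$, since otherwise $g=0$ works.

\textbf{Step 1: An extremal interval.}
Put $\omega(x)=\min(1+x/A,\,1-x/A')$. For an interval $I'$ with midpoint $x'$, put $\kappa(I')=\min(1,\omega(x')/|I'|)$. Choose $I$ for which $\dev(I)\kappa(I)^{2/3}$ is at least half of its supremum over all subintervals. Write $B=\dev(I)$, $\kappa=\kappa(I)$ and $r=|I|$, and let $x_0$ be the midpoint of $I$. Since $\kappa([0,1])\ge1/2$, we have $B\kappa^{2/3}\ge e/4$. As $B,\kappa\le1$, this gives
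\begin{equation}\label{eq:B}
B\ge e/4,\qquad B\kappa\ge(e/4)^{3/2}.
\end{equation}
The choice of $I$ also gives
\begin{equation}\label{eq:ext}
\dev(I')\le2B\,(\kappa/\kappa(I'))^{2/3}\quad\text{for all } I'.
\end{equation}

We will find an interval $J$, a point $a\in J$ and a $C^1$ function $H$ on $J$ with three properties:
\begin{itemize}
\item[(a)] $J$ contains $a+c\,([-A,A']-x_0)$;
\item[(b)] $H'$ is an $f$-combination of weight $C$;
\item[(c)] $D(t):=H(a)+H'(a)t-H(a+t)$ is nonnegative on $J-a$, and $D(t)\ge cBt^2/r$ for $|t|\le cr$.
\end{itemize}
These suffice. The function
\[
G(t)=\frac{D(t)}t=H'(a)-\int_0^1H'(a+ut)\,du
\]
is an $f$-combination of weight $C$ with $tG(t)\ge0$. By (a), its domain contains $c\,\omega(x_0)[-A,A']$. Take $g(t)=G(\sigma t)/C$ with $\sigma=c'\min(r,\lambda\omega(x_0))$ and $c'$ small. For $1\le|t|\le2$, property (c) gives $|g(t)|\ge cB\sigma/r\ge cB\min(1,\lambda\kappa)$. The lemma then follows from \eqref{eq:B}.

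Properties (a)--(c) are invariant under affine changes of variable. We therefore rescale the domain to $[0,1]$ and, by reflecting if necessary, assume $x_0\le1/2$. We rescale $\omega$ by the same factor, so that $\kappa(\cdot)$ is unchanged. From now on we use only that $\omega$ is concave and nonnegative. For $J=[\alpha,\beta]$, property (a) follows from $a-\alpha\ge cx_0$ and $\beta-a\ge c$.

We will fix absolute constants $\theta,K,K',N,r_*$, in this order, with $\theta<1<K$ and $r_*\le1/(8K)$.

\textbf{Step 2: Filtering, when $r\le r_*$.}
Let $y$ be the left endpoint of $I$, and take $J=[\alpha,\beta]=[y/2,3/4]$, which contains $I$. Let $x\in J$ and $\rho\in\{\theta r,Kr\}$. The midpoint of $[x,x+\rho]$ lies between $\frac12x_0\min(1,\rho/r)$ and $7/8$. By concavity, $\omega$ is at least $\frac18\omega(x_0)\min(1,\rho/r)$ there. Hence $\kappa([x,x+\rho])\ge\frac18\kappa\min(1,r/\rho)$, and \eqref{eq:ext} gives
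\[
\dev([x,x+\rho])\le8B\max(1,\rho/r)^{2/3}.
\]
Fix a smooth function $k$, compactly supported in $(0,1)$, with $\int k=1$ and $\int uk(u)\,du=0$. Put $\Phi_\rho(x)=\int\Phi(x+\rho u)k(u)\,du$. This operation reproduces affine functions. Subtracting the chord over $[x,x+\rho]$, we get
\[
|\Phi_\rho-\Phi|+\rho^2|\Phi_\rho''|\le C\rho B\max(1,\rho/r)^{2/3}\quad\text{on }J,
\]
with $C$ independent of $\theta$ and $K$.

Let $H_0=\Phi_{\theta r}-\Phi_{Kr}$. On $I$, it deviates from its chord by at least $Br(1-C\theta-CK^{-1/3})$. Fix $\theta$ and $K$ so that this is at least $Br/2$. Then
\begin{equation}\label{eq:H0}
\max_IH_0-\min_IH_0\ge Br/2,\qquad
|H_0|+r|H_0'|+r^2|H_0''|\le CBr\ \text{ on }J.
\end{equation}
The bound on $H_0'$ follows from the bounds on $H_0$ and $H_0''$ by Taylor's formula. Both $H_0'$ and $rH_0''$ are $f$-combinations of weight $C$, because
\[
\Phi_\rho'(x)=\int f(x+\rho u)k(u)\,du,\qquad \rho\Phi_\rho''(x)=-\int f(x+\rho u)k'(u)\,du.
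\]

\textbf{Step 3: The contact point.}

\emph{Case 1: $r\le r_*$ and $x_0>Nr$.}
By \eqref{eq:H0}, some $x_1\in I$ has $|H_0'(x_1)|\ge B/2$. Define
\[
p(x)=K'r\,\frac{x-\alpha}{x_1-\alpha},\qquad q(x)=K'r\,\frac{\beta-x}{\beta-x_1}.
\]
Both denominators are at least $x_0/4$, so $|p'|+|q'|\le\delta:=8K'/N$. We require $\delta\le1$. With $U,V$ independent and uniform on $[0,1]$, set
\[
H_1(x)=\E\bigl[H_0(x)-H_0(x-Up(x))-H_0(x+Vq(x))+H_0(x-Up(x)+Vq(x))\bigr].
\]
Each argument is an affine map of $J$ into itself, with slope in $[1-\delta,1]$. So $H_1$ satisfies the upper bounds in \eqref{eq:H0}, and $H_1'$ and $rH_1''$ are $f$-combinations of weight $C$. These constants do not depend on $K'$ or $N$.

Up to an error $CB\delta$, the derivative $H_1'$ is given by the same formula with $H_0'$ in place of $H_0$. This has two consequences. First, by the bound on $H_0''$,
\begin{equation}\label{eq:loc}
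|H_1'(x)|\le CB\bigl(\delta+\min(p(x),q(x))/r\bigr).
\end{equation}
Second, at $x_1$ each of the last three terms averages $H_0'$ over intervals of length $K'r$, and so is at most $CB/K'$ in absolute value. Fix $K'$ and then $N$ so large that $|H_1'(x_1)|\ge B/4$ and that $C\delta\le1/16$ in \eqref{eq:loc}.

Choose $s=Cr$ so that $|H_1|\le sB/8$ on $J$. Consider the plane curve $\gamma=(H_1,sH_1')$. Let $a$ maximize its Euclidean norm on $J$, and put $\mu=|\gamma(a)|$. Then $sB/4\le\mu\le CBr$, and hence $|H_1'(a)|\ge B/8$. By \eqref{eq:loc}, both $p(a)$ and $q(a)$ are at least $cr$, which proves (a).

Let $H=\langle\gamma,\gamma(a)\rangle/\mu$. It satisfies (b), and it has an interior maximum at $a$, so $H'(a)=0$. Since $|\gamma|\le\mu$,
\[
D(t)=\mu-H(a+t)\ge\frac{|\gamma(a+t)-\gamma(a)|^2}{2\mu}\ge\frac{(H_1(a+t)-H_1(a))^2}{2\mu}.
\]
For $|t|\le cr$, the bound on $H_1''$ gives $|H_1(a+t)-H_1(a)|\ge B|t|/16$. This proves (c).

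\emph{Case 2: $r\le r_*$ and $x_0\le Nr$.}
Let $H_1=H_0-H_0(\alpha)$. By \eqref{eq:H0}, we have $|H_1(x)|\le CB\min(x-\alpha,r)$ on $J$, and $\max_I|H_1|\ge Br/4$. On $I$ we have $x-\alpha\le(N+1)r$. Therefore $|H_1(x)|/\sqrt{x-\alpha}$ attains a maximum $\mu\ge cB\sqrt r$ on $(\alpha,\beta]$, at a point $a$ with $cr\le a-\alpha\le Cr$. Fix $r_*$ so small that this forces $a\le1/2$. Then (a) holds.

Let $H=\pm H_1$, with the sign chosen so that $H(a)>0$. Then (b) holds. The concave function $\mu\sqrt{x-\alpha}$ lies above $H$ and touches it at $a$, so the two have the same tangent there. Its second derivative is at most $-cB/r$ within distance $(a-\alpha)/2$ of $a$. This proves (c).

\emph{Case 3: $r>r_*$.}
Take $J=[0,1]$ and $H_1=\Phi-\ell_J$. For any interval $I'$ with midpoint $x'$, concavity gives $\omega(x')\ge|I'|\,\omega(1/2)\ge|I'|\,\omega(x_0)/2$. Thus $\kappa(I')\ge r_*\kappa/2$, and $\dev(I')\le CB$ by \eqref{eq:ext}. Applying \eqref{eq:avg} along $[0,x]\subset[0,2x]\subset\dots\subset[0,1]$ yields $|H_1(x)|\le CBx\log(2/x)$. The symmetric bound holds near $1$. Also $\max|H_1|\ge Br/2\ge cB$.

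Hence $|H_1(x)|/\sqrt{x(1-x)}$ attains a maximum $\mu\ge cB$ at a point $a\in[c,1-c]$. We conclude as in Case 2, now using the concave function $\mu\sqrt{x(1-x)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $F(P)=\E_P[Y]$. This function takes values in $[0,1]$ and is $n$-Lipschitz in total variation distance. Let $\fa\ge0$ be the supremum of $\adv(Y')$ over all one-bit wrappers $Y'$ of $Y$. It suffices to show that $\fa\ge c\Delta^2/\log^2n$.

\textbf{Step 1: A cube of distributions.}
Let $v=(P_1^*-P_0^*)^+$, and write $|v|\le1$ for its mass. The distribution $\bar P=(P_0^*+v)/(1+|v|)$ is the normalized maximum of $P_0^*$ and $P_1^*$. One of $|F(\bar P)-F(P_0^*)|$ and $|F(\bar P)-F(P_1^*)|$ is at least $\Delta/2$. By taking limits, \eqref{eq:lfd} also holds for the sets $\{L\ge t\}$. So the problem is symmetric under exchanging the hypotheses, inverting $L$ and reversing all answers, and we may assume
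\begin{equation}\label{eq:half}
|F(\bar P)-F(P_0^*)|\ge\Delta/2.
\end{equation}

We split $v$ into dyadic likelihood ratio shells, as is done in reverse data processing inequalities \citep{pensia}. Put $d=\lceil\log_2(32n/\Delta)\rceil$ and $S_0=\emptyset$. For $1\le j\le d$, let
\[
S_j=\{1-1/L>2^{-j}\},\qquad v_j=v|_{S_j\setminus S_{j-1}},\qquad \delta_j=P_1^*(S_j)-P_0^*(S_j)=\sum_{i\le j}|v_i|.
\]
On $\{L>1\}$ we have $dv=(1-1/L)\,dP_1^*$. It follows that
\begin{equation}\label{eq:shell}
\delta_j\ge2^{-j}P_1^*(S_j)\quad(j\ge1),\qquad v_j\le2^{2-j}P_0^*\quad(j\ge2).
\end{equation}
Set $w_j=(v_j-|v_j|P_0^*)/(1+|v|)$ if $\delta_j\ge2^{-d}$, and $w_j=0$ otherwise. For $y\in[0,1]^d$, let
\[
P_y=P_0^*+\sum_jy_jw_j .
\]
This is a distribution, and $P_y\ge P_0^*/2$. The total variation distance between $P_y$ and $P_{y'}$ is at most $\|y-y'\|_\infty$. The corner $y=\mathbf 0$ gives $P_0^*$. The corner $y=\mathbf 1$ is within $2\cdot2^{-d}$ of $\bar P$, because the discarded shells have total mass at most $2^{-d}$, and so does the part of $v$ outside $S_d$.

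A \emph{segment} is a pair $(y,h)$ with $0\le h\le y$ coordinatewise and $y+h\in[0,1]^d$. Its \emph{deviation} is $\dev([0,1])$ for the function $u\mapsto F(P_{y+uh})$. For integers $2\le j\le d$, $0\le m\le d$ and $0\le b<d$, define
\[
\Gamma(j,m,b)=\{i\ge2:\ j-(m+b)/2\le i\le j\}.
\]
Let $e(j,m,b)$ be the supremum of the deviations of segments for which $h$ is supported on $\Gamma(j,m,b)$ and $\|h\|_\infty\le2^{-b}$. Let $e_1$ be the supremum over segments for which $h$ is supported on $\{1\}$.

\textbf{Step 2: Large deviations of segments give good wrappers.}
Put $\ell_b=1+\log(1+d/(b+1))$. We claim that
\begin{equation}\label{eq:seg}
\min_{0\le m\le d}\frac{e(j,m,b)}{m+b+1}\le C\bigl(\fa\,\ell_b+2^{-b/3}\fa^{2/3}\bigr),\qquad
e_1\le C\bigl(\fa\,d+\fa^{2/3}\bigr).
\end{equation}
Fix $j\ge2$ and $b$, and call the minimum $W$. We may assume $W>0$. Then $\delta_j\ge2^{-d}$, since otherwise $w_i=0$ for all $i\le j$. Define
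\[
z=\tfrac12\bigl(P_0^*(S_j)+P_1^*(S_j)\bigr),\qquad t_m(x)=\frac{x-z}{2^{m-1}\delta_j}\quad(0\le x\le1).
\]
By \eqref{eq:lfd}, the numbers $t_m(P(S_j))$ are positive for $P\in\cP_1$ and negative for $P\in\cP_0$. In both cases $|t_0|\ge1$ and $|t_d|\le2$, so $1\le|t_m(P(S_j))|\le2$ for some $m$. By \eqref{eq:shell},
\begin{equation}\label{eq:range}
-2^{j+1-m}\le t_m(x)\le2^{1-m}/\delta_j\qquad(0\le x\le1).
\end{equation}

For each $m$, choose a segment $(y,h)$ counted by $e(j,m,b)$ whose deviation is at least $(m+b+1)W/2$. Put $w=\sum_ih_iw_i$. The $v_i$ have disjoint supports and $P_0^*\le2P_y$, so \eqref{eq:shell} gives
\[
-2^{1-b}\delta_jP_y\ \le\ w\ \le\ 2^{3-b-j+(m+b)/2}P_y.
\]
Set
\[
\lambda=2^{(m+b)/2-4},\qquad A=\max(1,\lambda2^{j+1-m}),\qquad A'=\max(1,\lambda2^{1-m}/\delta_j).
\]
The bounds on $w$, together with $P_y\pm w=P_{y\pm h}\ge0$, show that $P_y+uw$ is a distribution for all $u\in[-A,A']$. Apply Lemma~\ref{lem:sign} to $f(u)=F(P_y+uw)$. By \eqref{eq:range}, it gives a function $g_m$ defined on the range of $t_m$. This function satisfies $tg_m(t)\ge0$, and $|g_m(t)|\ge\gamma_m$ for $1\le|t|\le2$, where
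\begin{equation}\label{eq:gain}
\frac1{\gamma_m}\le\frac{C}{(m+b+1)W}+\frac{C\,2^{-(m+b)/2}}{W^{3/2}}.
\end{equation}
Put $\Sigma=\sum_m1/\gamma_m$ and
\[
G(P)=\frac1\Sigma\sum_{m=0}^d\frac{g_m\bigl(t_m(P(S_j))\bigr)}{\gamma_m}.
\]
Then $G\ge1/\Sigma$ on $\cP_1$ and $G\le-1/\Sigma$ on $\cP_0$.

We now realize $G$ by a wrapper. For each affine map $T$ occurring in $g_m$, the map $x\mapsto P_y+T(t_m(x))\,w$ is affine on $[0,1]$ and its values are distributions. It therefore equals $(1-x)Q_0+xQ_1$ for two distributions $Q_0,Q_1$. At $x=P(S_j)$, this is the law of an observation after the replacement step of a one-bit wrapper with $S=S_j$. Thus
\[
G(P)=\text{const}+\int F\bigl((1-P(S_j))Q_0+P(S_j)Q_1\bigr)\,d\Lambda
\]
for a signed measure $\Lambda$ on the pairs $(m,T)$, of total variation $0<\|\Lambda\|\le1$. Draw $(m,T)$ from $|\Lambda|/\|\Lambda\|$ and use the sign of $\Lambda$. The resulting one-bit wrapper has power function $\text{const}+G/\|\Lambda\|$, so $\fa\ge1/\Sigma$. Summing \eqref{eq:gain} gives
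\[
1/\fa\le C\ell_b/W+C\,2^{-b/2}W^{-3/2},
\]
which is the first bound in \eqref{eq:seg}.

For the second bound, assume $e_1>0$ and take $j=1$. Use one segment of deviation at least $e_1/2$ for all $m$, and take $\lambda=2^{m-2}$. Now $A=1$ and $w\ge-2\delta_1P_y$, so $P_y+uw$ is again a distribution on $[-A,A']$. The same construction gives $1/\fa\le Cd/e_1+Ce_1^{-3/2}$, as required.

\textbf{Step 3: Shrinking a group of coordinates.}
Put $r_b=2^{-b}/3$. Let $\mathcal A_b$ and $\mathcal A_b'$ be the means of $F(P_\xi)$ and $F(P_{\mathbf 1-\xi})$, respectively, when $\xi$ is uniform on $[r_b,2r_b]^d$. Then $\mathcal A_0=\mathcal A_0'$. For $b\ge d$, the Lipschitz bound and \eqref{eq:half} give
\begin{equation}\label{eq:ends}
|\mathcal A_b-\mathcal A_b'|\ge\Delta/2-4n2^{-d}\ge3\Delta/8.
\end{equation}
We pass from $b<d$ to $2b+1$ by multiplying the coordinates of $\xi$ by $2^{-b-1}$, one group at a time. Let $\varepsilon=2^{-k}$, with an integer $k\ge1$ to be chosen.

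Consider a group $\Gamma$, equal to $\Gamma(j,m,b)$ or to $\{1\}$, and let $e$ be $e(j,m,b)$ or $e_1$ accordingly. Suppose that $\xi_\Gamma$ is uniform on $[r_b,2r_b]^\Gamma$ and independent of the other coordinates. We claim that multiplying $\xi_\Gamma$ by $2^{-b-1}$ changes each of the two means by at most
\begin{equation}\label{eq:group}
C(b+1+k)\,e+4|\Gamma|\varepsilon.
\end{equation}

Fix $\xi$. For $0<\tau\le1$, let $f(\tau)$ be the value of $F(P_\xi)$, or of $F(P_{\mathbf 1-\xi})$, after $\xi_\Gamma$ is replaced by $\tau\xi_\Gamma$. Call $[\tau,\tau']\subset(0,1]$ \emph{short} if $\tau'\le2\tau$. A short interval traces a segment $(y,h)$ with $h=(\tau'-\tau)\xi_\Gamma$ and $\|h\|_\infty\le r_b$. The condition $h\le y$ holds in the first case because $\tau'-\tau\le\tau$, and in the second because $y\ge1/3$ on $\Gamma$. Hence every short interval has $\dev\le e$.

The intervals $[1-\varepsilon,1]$ and $2^{-b-1}[1-\varepsilon,1]$ are joined by a chain of $O(b+1+k)$ short intervals, in which neighbors are nested with length ratio at least $1/4$. First double the length until $[1/2,1]$ is reached. Then use $b+1$ scaled copies of
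\[
[\tfrac12,1]\supset[\tfrac12,\tfrac23]\subset[\tfrac13,\tfrac23]\supset[\tfrac13,\tfrac12]\subset[\tfrac14,\tfrac12].
\]
Finally, halve the length $k-1$ times. By \eqref{eq:avg}, the averages of $f$ over the two end intervals differ by at most $C(b+1+k)e$.

For $\tau\in[1-\varepsilon,1]$, the laws of $\tau\xi_\Gamma$ and $\xi_\Gamma$ are within $2|\Gamma|\varepsilon$ in total variation. After taking expectations over $\xi$, each of the two averages is therefore within $2|\Gamma|\varepsilon$ of the corresponding mean. This proves \eqref{eq:group}.

\textbf{Step 4: Summation.}
Fix $b<d$ and partition $\{2,\dots,d\}$ greedily. Take the largest remaining index $j$, choose $m$ attaining the minimum in \eqref{eq:seg}, and remove $\Gamma(j,m,b)$. Every group except possibly the last has at least $(m+b+1)/2$ elements. So the numbers $m+b+1$ sum to at most $4d$ over the groups. Adding the group $\{1\}$, we obtain from \eqref{eq:seg} and \eqref{eq:group} that
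\[
|\mathcal A_{2b+1}-\mathcal A_b|+|\mathcal A_{2b+1}'-\mathcal A_b'|
\le C(b+1+k)\Bigl(\fa\,d\,\ell_b+(1+d\,2^{-b/3})\,\fa^{2/3}\Bigr)+8d\varepsilon .
\]
We sum this over the stages $b=0,1,3,7,\dots$ with $b<d$. There are at most $d$ stages, and over them
\[
\sum_b(b+1)\ell_b\le Cd,\qquad \sum_b\ell_b\le C\log^2d,\qquad \sum_b(b+1+k)(1+d\,2^{-b/3})\le Cdk.
\]
Take $k=\lceil\log_2(64d^2/\Delta)\rceil$, so that the terms $8d\varepsilon$ add up to at most $\Delta/8$. Comparing with \eqref{eq:ends} gives
\[
\Delta\le C\fa\,d\,(d+k\log^2d)+Cdk\,\fa^{2/3}.
\]
Since $k\le C(d/\Delta)^{1/6}$, it follows that $\Delta^{7/6}\le C(\fa\,d^2+d^{7/6}\fa^{2/3})$. Hence $\fa\ge c\Delta^{7/4}/d^2$. Finally, $d\le C\Delta^{-1/8}\log n$, so $\fa\ge c\Delta^2/\log^2n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Let $Y$ reject with probability $E/\bar e$. This test belongs to $\cC$. By Jensen's inequality, $\E_{P_1^*}[E]\ge1+\gamma$, so $\Delta(Y)\ge\gamma/\bar e$. Take $Y'$ from Theorem~\ref{thm:main}, and put $a=\adv(Y')$ and $\alpha=\sup_{P\in\cP_0}\E_P[Y']$. Then
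\begin{equation}\label{eq:bet}
E'=1+\tfrac a2\,(Y'-\alpha)
\end{equation}
belongs to $\mathcal E_{\cC}(\cP_0)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, its growth rate under every $P\in\cP_1$ is at least $a^2/2-a^2/4=a^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\tau=n^{-1/4}$. Let $h(u)$ equal $0$ for $|u|\le n^{0.6}$, equal $1$ for $|u|\ge n^{0.7}$, and be affine in $\log|u|$ in between. For large $n$, the function $h$ is $n^{-0.6}$-Lipschitz, and
\begin{equation}\label{eq:loglip}
|h(u)-h(u')|\le\frac{10}{\log n}\,\bigl|\log|u/u'|\bigr|.
\end{equation}
Let $Y$ reject with probability $h\bigl(\sum_iX_i-n(\frac12-\tau)\bigr)$.

Apply arbitrary maps $\rho_i:\{0,1\}\to\{0,1\}$ to the inputs, and let $\pi(t)$ be the resulting rejection probability under $\Ber(\frac12+t)$. The argument of $h$ has mean $\alpha+\beta t$ for some constants $\alpha,\beta$, and standard deviation at most $\sqrt n/2$. Therefore
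\[
|\pi(t)-h(\alpha+\beta t)|\le n^{-0.1}.
\]
For the identity maps, the mean is $0$ under $P_0^*$ and $2n^{3/4}$ under $P_1^*$. So $\Delta(Y)\ge1-2n^{-0.1}\ge0.99$ for large $n$.

Let $\nu$ be the distribution on $[\tau,1/2]$ with density proportional to $1/t$. We use \eqref{eq:loglip} and the classical identity $\int_0^\infty\log\bigl|\frac{1+u}{1-u}\bigr|\,\frac{du}u=\pi^2/2$. For every choice of the maps $\rho_i$, they give
\begin{equation}\label{eq:mix}
\Bigl|\int\bigl(\pi(t)-\pi(-t)\bigr)\,d\nu(t)\Bigr|
\le\frac{5\pi^2}{\log n\,\log(1/(2\tau))}+2n^{-0.1}\le\frac C{\log^2n}.
\end{equation}
If $\alpha\beta=0$, the first term on the right is not needed, because $h$ is even.

Let $\bar P_1$ and $\bar P_0$ be the $\nu$-mixtures of $\Ber(\frac12+t)^{\otimes n}$ and $\Ber(\frac12-t)^{\otimes n}$, respectively.

\textbf{Part (i).}
Let $\cC$ consist of all wrappers of $Y$. A wrapper of a wrapper is a wrapper, so $\cC$ is an information constraint. Each of its members is a function of the seed and of the bit returned by $Y$. By \eqref{eq:mix}, applied for each value of the seed, the laws of this pair under $\bar P_1$ and $\bar P_0$ are within $C/\log^2n$ in total variation. This bounds the worst-case advantage of every test in $\cC$.

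\textbf{Part (ii).}
Let $Y^\circ$ be the test obtained by using $\frac14+\frac12h$ in place of $h$, and let $\cC$ consist of its wrappers. Then $\Delta(Y^\circ)\ge0.495$. Applying \eqref{eq:bet} to $Y^\circ$ and the simple pair gives an e-variable bounded by $2$, with growth rate at least $0.495^2/4>1/20$.

Given the seed of any wrapper, the returned bit has mean in $[1/4,3/4]$ under both mixtures. By \eqref{eq:mix}, the two means differ by at most $C/\log^2n$. The Kullback--Leibler divergence between the two joint laws of the seed and the bit is therefore at most $C/\log^4n$. Every $E\in\mathcal E_{\cC}(\cP_0)$ has mean at most one under $\bar P_0$. So its expected logarithm under $\bar P_1$ is at most this divergence, and the same bound holds for its worst-case growth rate.
\end{proof}

\end{document}
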